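\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newcommand{\cX}{\mathcal X}
\newcommand{\cO}{\mathcal O}
\newcommand{\bX}{\overline{\mathcal X}}
\newcommand{\bbP}{\mathbb P}
\newcommand{\bbE}{\mathbb E}
\newcommand{\e}{\mathrm e}
\renewcommand{\d}{\mathrm d}
\newcommand{\1}{\mathbf 1}
\newcommand{\TV}{\mathrm{TV}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}
\title{Certified on-the-fly splicing: parallel replica dynamics without decorrelation times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Parallel replica methods take as inputs a family of metastable states and a decorrelation time. The existing on-the-fly substitutes for the decorrelation time carry no guarantee for an individual system.
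We prove that both inputs can be removed. We consider an arbitrary Markov chain, known through a simulator, and a finite family $\cO$ of collective variables with $M$ values each.
We assume only that, for one unknown member of $\cO$, configurations with the same value have transition laws which overlap by at least $\delta$.
We first show that counting the times at which two independent replicas share their collective variables certifies that one can be spliced onto the other.
From this diagnostic we build an algorithm which, on $N$ processors and with error probability $\varepsilon$, simulates $L$ steps of the chain, including its exit event, in wall-clock time
\[
(1+\alpha)\,L/N+\mathrm{poly}\big(M,1/\delta,1/\alpha,\log(L|\cO|/\varepsilon)\big),
\]
for any $\alpha\in(0,1]$. No mixing time, spectral gap or barrier height appears in this bound. No reversibility, scale separation or prior distribution is needed.
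Lower bounds show that the dependence on $M$, $1/\delta$ and $\log L$ is optimal up to its degree, and that the collective variables cannot be dispensed with.
\end{abstract}

\section{Introduction}

Many stochastic models in molecular simulation spend almost all of their time fluctuating inside a few regions of configuration space. The transitions between these regions are separated by far more time steps than one processor can compute. Since each step depends on the previous one, more processors do not help in any obvious way.

\subsection{Decorrelation times in accelerated dynamics}

Voter's parallel replica method~\cite{V98} gets around this obstruction through a loss of memory. After a time $t_{\rm corr}$ in a metastable state $\cX$, the law $\eta_t$ of the process conditioned on survival is close to the quasi-stationary distribution (QSD) $\nu$. The time simulated by $N$ independent replicas can then be added up. An exit at time $\tau$ is found in a wall-clock time of about $\tau/N+O(t_{\rm corr})$.
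Parallel trajectory splicing~\cite{PCWKV16} applies the same principle to a database of trajectory segments in many states.

The mathematical theory of these methods~\cite{LBLLP12,SL13,ALS14,A19,AGHVP20} gives errors which decay exponentially in $t_{\rm corr}$. The rate is a spectral gap of the killed process. This gap is unknown in practice, and is exponentially small if $\cX$ contains an internal barrier.

\subsection{Challenges for on-the-fly methods}

One would therefore like the simulation to decide for itself when replicas may be combined. Several approaches are available.
\begin{itemize}
\item[$\circ$] \emph{MCMC diagnostics.} Binder, Leli\`evre and Simpson~\cite{BLS15} apply a Gelman--Rubin statistic to a Fleming--Viot process, using a list of observables of which one is presumed slow. The stopping rule is heuristic.
\item[$\circ$] \emph{Learned diagnostics.} Blassel~\cite{B26}, whose work is our starting point, proves for finite jump processes that a slow collective variable tracks convergence to the QSD. A classifier is then trained on low-dimensional surrogates. Its risk is controlled for the exact posterior and on average over the training prior. In a reported experiment where the variable is not slow, it stops too early in $57\%$ of runs at a nominal risk of $10\%$.
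\item[$\circ$] \emph{Couplings.} Coalescing couplings give rigorous diagnostics~\cite{BJV19} and parallel algorithms~\cite{N17}. They require an implementable coupling of the full configuration, and their cost is set by its coalescence time.
\item[$\circ$] \emph{Speculative sampling.} Steps proposed by a cheap force field can be verified in parallel without bias~\cite{KGGW26}. The speedup is limited by the rejection rate of the proposals.
\end{itemize}

There is also an obstruction of principle. A substate which has not yet been visited may carry most of the QSD, so convergence cannot be certified in general. This is well known for stationary distributions~\cite{AGT92,MS26}, and it persists when the whole configuration is observed (Proposition~\ref{prop:lower} iii).

Our approach is to certify something else. Parallel simulation does not need the replicas to be quasi-stationary. It only needs them to be \emph{exchangeable} at the moment when one takes over from another, and this property can be read from collective variables.

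\subsection{Contributions of this work and outline}

\begin{itemize}
\item[$\circ$] We give an on-the-fly diagnostic with an explicit error bound, valid for every system which satisfies a local overlap assumption (Theorem~\ref{thm:swap}).
\item[$\circ$] We prove that, under the same assumption, long trajectories and exit events can be simulated with asymptotically perfect parallel efficiency and an overhead polylogarithmic in the time horizon (Theorem~\ref{thm:main} and Corollary~\ref{cor:exit}). To our knowledge, this is the first guarantee for a parallel replica or splicing method on a general state space in which neither the error nor the cost involves a decorrelation time.
\item[$\circ$] We verify the assumption in the regime of~\cite{B26}, and for diffusions of arbitrary dimension without scale separation. We also treat observables which only depend statistically on the slow variables (Corollary~\ref{cor:indirect}).
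\item[$\circ$] We prove lower bounds showing that assumptions of this kind are needed (Proposition~\ref{prop:lower}).
\end{itemize}

Several ingredients are borrowed. Stacks of precomputed segments are used in~\cite{PCWKV16,DNPT13}. Our diagnostic combines Nummelin's splitting~\cite{N78} with the path switching of Karlin and McGregor~\cite{KM59}. The last-collision argument in Lemma~\ref{lem:last} is inspired by~\cite{HP15}.

Section~\ref{sec:main} describes the algorithm and proves the main results. Section~\ref{sec:assumption} examines the assumption, and Section~\ref{sec:discussion} discusses limitations. The lower bounds are proved in Appendix~\ref{app:lower}.

\section{Certified splicing of Markov chains}
\label{sec:main}

\subsection{Resolving collective variables}

Let $P$ be a Markov kernel on a standard Borel space $\bX=\cX\cup\{\partial\}$, where $\partial$ is absorbing. One step of $P$ represents one lag time of the underlying dynamics. We write $\tau$ for the hitting time of $\partial$. It may be infinite, so chains without killing are included.

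\paragraph{Conventions.}
We set $\|\mu-\mu'\|_{\TV}=\sup_E|\mu(E)-\mu'(E)|$, which is half the distance used in~\cite{B26}. The \emph{overlap} of two probability measures is the mass $1-\|\mu-\mu'\|_{\TV}$ of their minimum $\mu\wedge\mu'$. Under $\bbP_{x,y}$, the processes $X$ and $Y$ are independent trajectories of $P$ started from $x$ and $y$.

\paragraph{Cost model.}
The kernel is known through a simulator which, given $x$, returns an independent sample of $P(x,\cdot)$. It may be called at the initial configuration $x_0$ or at any configuration it has already returned. With $N$ processors, $N$ simultaneous calls take one unit of wall-clock time. As usual in the analysis of parallel replica methods, other operations are not charged.

\begin{definition}[Resolving variable]
A \emph{collective variable} is a measurable map $\xi:\bX\to\{1,\dots,M\}$ such that $\partial$ is alone in its fiber. It is \emph{$\delta$-resolving} if $P(x,\cdot)$ and $P(y,\cdot)$ have overlap at least $\delta$ whenever $\xi(x)=\xi(y)$.
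\end{definition}

In other words, the fibers are pseudo-small sets in the sense of~\cite{RR01}. Our only assumption is the following.
\begin{itemize}
\item[(\textbf{R})] We are given $\delta\in(0,1]$ and a finite family $\cO$ of collective variables, at least one of which is $\delta$-resolving.
\end{itemize}
We denote such a member by $\xi_*$. The algorithm does not know which one it is. Nothing is assumed about transitions between fibers. The fibers need not be metastable, and $\xi_*(X)$ need not be close to a Markov chain.

We say that $X$ and $Y$ have a \emph{$\xi$-collision} at time $s$ if $\xi(X_s)=\xi(Y_s)$. Given an integer $k\geq1$, our diagnostic is the stopping time
\begin{equation}
\label{eq:sigma}
\sigma=\inf\Big\{t\geq0:\ \min_{\xi\in\cO}\#\{0\leq s\leq t:\ \xi(X_s)=\xi(Y_s)\}>k\Big\}.
\end{equation}
Some variable has a collision at time $\sigma$, so $X_\sigma=\partial$ if and only if $Y_\sigma=\partial$. A pair of trajectories of $T$ steps \emph{fails} if $\sigma>T$. It is \emph{accepted} if $\sigma\leq T$ and $X_\sigma\neq\partial$.

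\subsection{The splicing algorithm}

Fix a horizon $L\geq1$, an error level $\varepsilon\in(0,1]$ and a tolerated loss of efficiency $\alpha\in(0,1]$. We set
\begin{equation}
\label{eq:parameters}
\begin{gathered}
\theta=\frac1{\lceil60/\alpha\rceil},\qquad
\ell=\Big\lceil\log\frac{5L^2|\cO|}{\varepsilon\theta}\Big\rceil,\qquad
k=\Big\lceil\frac{\ell}{\delta^2}\Big\rceil,\qquad
\Lambda=\frac{24M^2}{\theta^3},\\
T=\Lambda^2\Big\lceil\frac{k}{\delta^2}\Big\rceil,\qquad
R=\frac{\ell}{\theta},\qquad
B=\frac{2R^2T}{\theta}.
\end{gathered}
\end{equation}
All of these except $\theta$ are integers.

A \emph{segment} from $y$ is a trajectory of $P$ started at $y$. It consists of a \emph{head} of $T$ steps, a \emph{body} of $B$ steps and a \emph{tail} of $R$ blocks. Each block is a \emph{gap}, whose length is drawn independently and uniformly from $\{1,\dots,T\}$, followed by a \emph{window} of $T$ steps. The configuration between the gap and the window is a \emph{checkpoint}.

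With each checkpoint $x$ we also generate its \emph{signature}, which is a list of $R$ further independent trajectories of $T$ steps from $x$. Two checkpoints are \emph{compatible} if, when their signatures are paired in order, at most $3\ell$ of the $R$ pairs fail. One processor generates a segment with all its signatures in a time at most
\begin{equation}
\label{eq:D}
D:=B+(R+1)^2T\leq(1+\theta)B.
\end{equation}

The algorithm keeps one \emph{current} segment and a list of former checkpoints called \emph{anchors}. Each anchor has a stack of unread segments started from it. The output is a sequence of sets $S_0,S_1,\dots$ of simulated configurations. To output a piece of trajectory means to append its steps to this sequence as singletons.

\begin{definition}[Collision splicing]
\label{def:algorithm}
\leavevmode
\begin{itemize}
\item[\textbf{A:}] \textbf{Initialization.} Generate a segment from $x_0$ and make it current. Set $S_0=\{x_0\}$ and output the head.
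\item[\textbf{B:}] \textbf{Splicing.} Output the body of the current segment, then treat its blocks in order. In each block, output the gap, and look for an anchor which has a non-empty stack and is compatible with the checkpoint. If there is none, output the window.

Otherwise make an \emph{attempt}: remove one segment from the stack of the oldest such anchor, and compare the window $X$ with the head $Y$ of this segment.
If $(X,Y)$ is not accepted, discard the removed segment and output the window.
If $(X,Y)$ is accepted, output $\{X_s,Y_s\}$ for $0<s<\sigma$ and $\{Y_s\}$ for $\sigma\leq s\leq T$. Then make the removed segment current and restart step \textbf{B}.
\item[\textbf{C:}] \textbf{Stall.} If the tail ends without an accepted attempt, choose one of its $R$ checkpoints uniformly at random and declare it an anchor. In parallel, generate $N-1$ segments from this anchor to form its stack, and one segment from the end of the tail. Make the latter current, output its head and go to step \textbf{B}.
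\end{itemize}
The algorithm stops when it has output $S_L$ or $\{\partial\}$. In the second case all remaining sets are $\{\partial\}$.
\end{definition}

Steps \textbf{A} and \textbf{C} are each allotted $D$ units of wall-clock time, and step \textbf{B} makes no call to the simulator. Every accepted window is preceded by a body. Hence at most $tT/B\leq\alpha t$ of the sets $S_1,\dots,S_t$ have two elements, and all the others are singletons.

\subsection{Statement of main results}

The first result says that passing from $X$ to $Y$ upon acceptance produces a trajectory of $P$, up to an explicit error.

\begin{theorem}
\label{thm:swap}
Assume \emph{(\textbf{R})}. Let $k,T\geq1$ and $x,y\in\bX$ be arbitrary, and let $A$ be the event that $(X_s,Y_s)_{s\leq T}$ is accepted. On an extension of $\bbP_{x,y}$, there are an event $A'\subset A$ and a trajectory $(\widetilde X_s)_{s\leq T}$ of $P$ started from $x$ such that
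\begin{itemize}
\item[i)] $\bbP_{x,y}(A\setminus A')\leq(1-\delta^2)^k$;
\item[ii)] outside $A'$, $\widetilde X=X$;
\item[iii)] on $A'$, $\widetilde X_s\in\{X_s,Y_s\}$ for $s<\sigma$, and $\widetilde X_s=Y_s$ for $s\geq\sigma$.
\end{itemize}
Moreover,
\begin{equation}
\label{eq:coupling}
\|P^T(x,\cdot)-P^T(y,\cdot)\|_{\TV}\leq\bbP_{x,y}(\sigma>T)+(1-\delta^2)^k.
\end{equation}
\end{theorem}

Our main result is that the algorithm is both accurate and efficient, whatever the metastable structure of the chain.

\begin{theorem}
\label{thm:main}
Assume \emph{(\textbf{R})}, and let $N\geq1$ and $x_0\in\cX$. The algorithm of Definition~\ref{def:algorithm} can be coupled with an exact trajectory $\widetilde X$ of $P$ started from $x_0$, with exit time $\tau$, so that the following holds with probability at least $1-\varepsilon$.
\begin{itemize}
\item[i)] For all $t\leq L$, $\widetilde X_t\in S_t$.
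\item[ii)] For all $t\leq L\wedge\tau$, the set $S_t$ is output by wall-clock time
\begin{equation}
\label{eq:wallclock}
(1+\alpha)\frac tN+\Delta,\qquad
\Delta:=6(M+\ell)B\leq C\,\frac{(M+\ell)M^4\ell^3}{\delta^4\alpha^9},
\end{equation}
where $C$ is a universal constant.
\end{itemize}
\end{theorem}

To describe exit events, suppose that each transition $x\to\partial$ comes with a random mark whose law depends only on $x$. The mark can record the exit point and the precise exit time within the last lag.

\begin{corollary}
\label{cor:exit}
Under \emph{(\textbf{R})}, the algorithm samples the pair formed by $\tau$ and its mark, or the outcome $\tau>L$, with total variation error at most $\varepsilon$. With probability at least $1-\varepsilon$, its wall-clock time is at most $(1+\alpha)(\tau\wedge L)/N+\Delta$.
\end{corollary}
\begin{proof}
In an accepted window both replicas are alive up to and including time $\sigma$. Hence the first set containing $\partial$ and the set before it are singletons, joined by a simulated transition. On the event of Theorem~\ref{thm:main}, this is the exit transition of $\widetilde X$. The algorithm never looks at marks, so the mark of this transition has the correct conditional law.
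\end{proof}

We comment on these statements before turning to the proofs.
\begin{itemize}
\item[$\circ$] The bound~\eqref{eq:wallclock} has the form of the ideal cost $\tau/N+O(t_{\rm corr})$, with $\Delta$ in place of $t_{\rm corr}$. With $M$ and $\delta$ fixed, the decorrelation time can be as large as $\tau$. The parallel replica method then gains nothing even if $t_{\rm corr}$ is known exactly, whereas~\eqref{eq:wallclock} is unchanged.
\item[$\circ$] The speedup is close to $N$ as long as $N\ll L/\Delta$. The leading term cannot be improved: if $P(x,\cdot)$ has no atoms for $x\in\cX$, item i) requires $L$ distinct simulated configurations.
\item[$\circ$] Accuracy depends only on $k$. The proof gives item i) with probability at least $1-L(1-\delta^2)^k$ for any choice of $T$, $B$, $R$ and of the compatibility threshold. These parameters can be tuned for speed without affecting the error bound.
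\item[$\circ$] The family $\cO$ enters only through $\log|\cO|$. It may for instance contain all neural networks of a given size and precision. The resolving variable is never identified.
\end{itemize}

\subsection{Proof of Theorem~\ref{thm:swap}}

Let $\mu_{u,v}=P(u,\cdot)\wedge P(v,\cdot)$. This is a measurable kernel, since $\bX$ is standard Borel. We construct $(X,Y)$ together with hidden variables $c_s\in\{0,1\}$. Given the past, and if $(X_s,Y_s)=(u,v)$, we draw $(X_{s+1},Y_{s+1},c_{s+1})$ from
\begin{equation}
\label{eq:split}
\mu_{u,v}\otimes\mu_{u,v}\otimes\delta_1+
\big(P(u,\cdot)\otimes P(v,\cdot)-\mu_{u,v}\otimes\mu_{u,v}\big)\otimes\delta_0,
\end{equation}
where $\delta_0,\delta_1$ are Dirac masses. The law of $(X,Y)$ is then $\bbP_{x,y}$.

Let $\rho=\inf\{s\geq1:c_s=1\}$, and let $\Phi$ be the involution which exchanges $X_s$ and $Y_s$ for all $s\geq\rho$. This map preserves the law of $(X,Y,c)$. Indeed, given $\{\rho=s\}$ and the history up to time $s-1$, the pair $(X_s,Y_s)$ is exchangeable. Its later evolution~\eqref{eq:split} commutes with the exchange of the two replicas.

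The time $\sigma$ and the event $A$ depend only on the unordered pairs $\{X_s,Y_s\}$. Therefore $A':=A\cap\{\rho\leq\sigma\}$ is invariant under $\Phi$. The map equal to $\Phi$ on $A'$ and to the identity elsewhere thus also preserves the law. Its first coordinate $\widetilde X$ is a trajectory of $P$ from $x$, and it satisfies ii) and iii).

On $A\setminus A'$, the first $k$ times $s$ at which there is a $\xi_*$-collision are smaller than $\sigma$, and each of them is followed by $c_{s+1}=0$. At such a time, $c_{s+1}=1$ has conditional probability at least $\delta^2$. This proves i).

Finally, $\widetilde X_T=Y_T$ holds on $A'$, and also on $\{\sigma\leq T\}\setminus A$, where both equal $\partial$. This gives~\eqref{eq:coupling}.\qed

\subsection{Proof of Theorem~\ref{thm:main}}

The difficulty is to show that almost every generated segment is used, although nothing is known about mixing. We first prove that, after a short random time, any trajectory is very likely to lie in one of $M$ classes within which the diagnostic rarely fails. We then construct the exact trajectory $\widetilde X$. Finally, we use it to control the signatures and to count the wasted segments.

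We use two standard bounds for an adapted sequence $I_j\in\{0,1\}$. If each $I_j$ has conditional mean at most $p$ given the past, then
\begin{equation}
\label{eq:upper}
\bbP\big(\exists\,n:\ I_1+\dots+I_n>2pn+\ell\big)\leq\e^{-\ell}.
\end{equation}
This is the maximal inequality for the supermartingale $\exp(I_1+\dots+I_n-2pn)$. If each $I_j$ has conditional mean at least $p$, then $\e^{-I_j}$ has conditional mean at most $\e^{-p/2}$, so that
\begin{equation}
\label{eq:lower}
\bbP(I_1+\dots+I_n\leq a)\leq\e^{a-pn/2}.
\end{equation}

\subsubsection{Classes of configurations which collide}

Let $G=T^{-1}\sum_{i=1}^TP^i$ be the transition kernel of a gap. Let $J(a,b)$ be the number of $\xi_*$-collisions at times $a\leq s<b$, and define the symmetric functions
\[
f(x,y)=\bbP_{x,y}(\sigma>T),\qquad \varphi_{K,H}(x,y)=\bbP_{x,y}\big(J(0,H)\leq K\big).
\]
The following lemma says that a collision at a random time is usually followed by many more.

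\begin{lemma}
\label{lem:last}
Let $K,H\geq1$ be integers such that $H$ divides $T$. For all $u,v\in\bX$,
\[
\iint G(u,\d x)\,G(v,\d y)\,\1_{\xi_*(x)=\xi_*(y)}\,\varphi_{K,H}(x,y)\leq\frac{2K}{H}.
\]
\end{lemma}
\begin{proof}
Under $\bbP_{u,v}$, call $(i,j)$ a match if $\xi_*(X_i)=\xi_*(Y_j)$. Call a match late if at most $K$ of the pairs $(i+s,j+s)$, $0\leq s<H$, are matches. By the Markov property, the integral is $T^{-2}$ times the expected number of late matches in $\{1,\dots,T\}^2$.

This square has fewer than $2T$ diagonals $\{i-j=\text{const}\}$. Cut each of them into at most $T/H$ pieces of at most $H$ consecutive points. A piece contains at most $K$ late matches, since otherwise the first of them would not be late. The total is at most $2T^2K/H$.
\end{proof}

\begin{proposition}
\label{prop:classes}
There are disjoint measurable sets $C_1,\dots,C_M$, with union $\mathcal C$, such that
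\begin{itemize}
\item[i)] $G(u,\mathcal C)\geq1-\theta$ for all $u\in\bX$;
\item[ii)] $f(x,x')\leq\theta$ whenever $x$ and $x'$ belong to the same set $C_z$.
\end{itemize}
\end{proposition}
\begin{proof}
Set $K=4M\lceil k/\delta^2\rceil$ and $H=\Lambda\lceil k/\delta^2\rceil$, so that $K\leq H$ and $T=\Lambda H$. Let $\psi=\varphi_{k,H}+\varphi_{K+H,T}$. By Lemma~\ref{lem:last}, for all $u,v$,
\begin{equation}
\label{eq:psi}
\iint G(u,\d x)\,G(v,\d y)\,\1_{\xi_*(x)=\xi_*(y)}\,\psi(x,y)
\leq\frac{2k}H+\frac{2(K+H)}T\leq\frac6\Lambda=\frac{\theta^3}{4M^2}.
\end{equation}

Write $F_z=\xi_*^{-1}\{z\}$. If $G(v,F_z)\leq\theta/M$ for all $v$, take $C_z=\emptyset$. Otherwise choose $v_z$ with $G(v_z,F_z)>\theta/M$, let $\pi_z$ be the measure $G(v_z,\cdot)$ conditioned on $F_z$, and take
\[
C_z=\Big\{x\in F_z:\ \int\psi(x,y)\,\pi_z(\d y)\leq\theta/4\Big\}.
\]
In the second case, Markov's inequality and~\eqref{eq:psi} with $v=v_z$ give
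\[
G(u,F_z\setminus C_z)\leq\frac4\theta\cdot\frac M\theta\cdot\frac{\theta^3}{4M^2}=\frac\theta M.
\]
The same bound holds by definition in the first case. Summing over $z$ proves i).

To prove ii), we first show that collisions of $\xi_*$ force collisions of every $\xi\in\cO$. If $\xi_*(u)=\xi_*(v)$, the Cauchy--Schwarz inequality gives
\[
\bbP_{u,v}\big(\xi(X_1)=\xi(Y_1)\big)\geq\sum_{z=1}^M\mu_{u,v}(\xi^{-1}\{z\})^2\geq\frac{\delta^2}M.
\]
Let $I_j=1$ if the $j$-th $\xi_*$-collision does not exist or is followed one step later by a $\xi$-collision, and $I_j=0$ otherwise. By~\eqref{eq:lower}, the event $I_1+\dots+I_K\leq k$ has probability at most $\e^{k-2k}\leq\e^{-\ell}$. A union bound over $\cO$ yields
\begin{equation}
\label{eq:dictionary}
f(x,x')\leq\bbP_{x,x'}\big(J(H,T)\leq K\big)+|\cO|\e^{-\ell}.
\end{equation}

Next, $J(H,T)$ involves the first replica only from time $H$ on. For every $y$, we therefore have
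\begin{align*}
\bbP_{x,x'}\big(J(H,T)\leq K\big)
&\leq\bbP_{y,x'}\big(J(H,T)\leq K\big)+\|P^H(x,\cdot)-P^H(y,\cdot)\|_{\TV}\\
&\leq\varphi_{K+H,T}(y,x')+\varphi_{k,H}(x,y)+\e^{-\ell}.
\end{align*}
In the second line we used $J(0,T)\leq J(H,T)+H$, and~\eqref{eq:coupling} for the family $\{\xi_*\}$ at time $H$. If $x,x'\in C_z$, we integrate over $y$ with respect to $\pi_z$ and substitute in~\eqref{eq:dictionary}. This gives $f(x,x')\leq\theta/2+(1+|\cO|)\e^{-\ell}\leq\theta$.
\end{proof}

\subsubsection{Construction of the exact trajectory}

The algorithm reads its data one item at a time. An item is a head, a body, a gap length, a gap, a signature, a window (together with a head in an attempt), or the random index chosen in a stall. All decisions depend only on items already read. Given these, the next item has the law of a fresh sample from the relevant starting configurations. We may therefore suppose that each item is generated at the moment it is read. This does not change the joint law of the output and of the stalls, which determines the wall-clock times.

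At each attempt, we generate the pair $(X,Y)$ on the extended space of Theorem~\ref{thm:swap}. The \emph{ideal algorithm} is the one which splices on $A'$ instead of $A$. There are at most $L$ attempts, and $(1-\delta^2)^k\leq\e^{-\ell}$. Hence the following event fails with probability at most $L\e^{-\ell}$.
\begin{itemize}
\item[$E_1$:] In the ideal algorithm, $A\setminus A'$ occurs at no attempt.
\end{itemize}
The two algorithms coincide on $E_1$, so from now on we study the ideal one.

Define $\widetilde X$ by concatenating the pieces of trajectory which it outputs, using at each attempt the trajectory supplied by Theorem~\ref{thm:swap}. When the algorithm stops, we complete the piece in progress and extend $\widetilde X$ with the kernel $P$.

Each piece has a length known before it is read. Given everything read so far, it is a trajectory of $P$ from the current endpoint of $\widetilde X$. Thus, for any bounded function of finitely many coordinates of a path, its expectation under $P$ given the part of $\widetilde X$ already built is a martingale in the number of items read. Optional stopping gives the following property.
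\begin{itemize}
\item[(\textbf{M})] At any stage, and given everything read so far, the remainder of $\widetilde X$ is a trajectory of $P$ started from its current endpoint.
\end{itemize}
In particular $\widetilde X$ is an exact trajectory from $x_0$, and item i) of Theorem~\ref{thm:main} holds on $E_1$.

\subsubsection{Reliability of signatures and attempts}

Call a pair of checkpoints $x,y$ \emph{misclassified} if $f(x,y)\leq\theta$ and they are not compatible, or if $f(x,y)>8\theta$ and they are compatible. Recall that $\theta R=\ell$. For fixed $x,y$ with independent signatures, the bounds~\eqref{eq:upper} and~\eqref{eq:lower} show that misclassification has probability at most $\e^{-\ell}$. We claim that the following event fails with probability at most $L^2\e^{-\ell}$.
\begin{itemize}
\item[$E_2$:] No pair of visited checkpoints is misclassified.
\end{itemize}

This needs an argument, because the signature of an anchor is reused, and it influences which checkpoints are visited later. The exactness of $\widetilde X$ removes this dependence. Let $x_i$ be the $i$-th visited checkpoint, $\Sigma_i$ its signature and $t_i$ its time. Then $x_i=\widetilde X_{t_i}$ and $1\leq t_1<t_2<\dots\leq L$. Let $g(y,\Sigma,x)$ be the probability that $y$, with the given signature $\Sigma$, and $x$, with a fresh signature, are misclassified. Summing over visited checkpoints,
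\[
\bbP(E_2^c)\leq\bbE\sum_{i<j}g(x_i,\Sigma_i,x_j)
\leq\bbE\sum_i\sum_{s=1}^Lg\big(x_i,\Sigma_i,\widetilde X_{t_i+s}\big).
\]
Condition on everything read before $\Sigma_i$. Then $\Sigma_i$ is a fresh signature of $x_i$, and by (\textbf{M}) it is independent of $\widetilde X_{t_i+s}$. Each term thus has conditional expectation at most $\e^{-\ell}$, which proves the claim.

We need three more events. An attempt from a checkpoint $x$ to an anchor $y$ is \emph{unlucky} if $f(x,y)\leq8\theta$ and the pair fails. A checkpoint is \emph{regular} if it lies in $\mathcal C$ and no attempt is made there. A stall is \emph{unlucky} if its tail has at most $5\ell$ irregular checkpoints and one of them is chosen as the anchor.
\begin{itemize}
\item[$E_3$:] In each tail, at most $3\ell$ visited checkpoints lie outside $\mathcal C$.
\item[$E_4$:] For all $j$, among any $j$ consecutive attempts at most $16\theta j+\ell$ are unlucky.
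\item[$E_5$:] For all $n$, among the first $n$ stalls at most $10\theta n+\ell$ are unlucky.
\end{itemize}
Given the past, a checkpoint lies outside $\mathcal C$ with probability at most $\theta$, by Proposition~\ref{prop:classes} i). An attempt is unlucky with conditional probability at most $8\theta$, and a stall with conditional probability at most $5\ell/R=5\theta$. We apply~\eqref{eq:upper} to each of the at most $L$ tails, to each of the at most $L$ choices of a first attempt, and to the sequence of stalls. Altogether, $E=E_1\cap\dots\cap E_5$ satisfies
\[
\bbP(E^c)\leq(L^2+3L+1)\e^{-\ell}\leq\varepsilon.
\]

\subsubsection{Counting segments and proof of~\eqref{eq:wallclock}}

We work on $E$. Consider an attempt which is not accepted and during which the algorithm does not stop. Its pair has failed, so by $E_2$ it is unlucky.

\emph{Few anchors are irregular.} Suppose that $j$ attempts are made in a tail which ends in a stall. They are all unlucky, so $E_4$ gives $j\leq16\theta j+\ell$, and hence $j\leq2\ell$. By $E_3$, this tail has at most $5\ell$ irregular checkpoints. By $E_5$, at most $10\theta n+\ell$ of the first $n$ anchors are irregular.

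\emph{At any moment, at most $M$ regular anchors have a non-empty stack.} Otherwise two of them, say $y$ and a later one $x$, lie in the same class $C_z$. By Proposition~\ref{prop:classes} ii) and $E_2$, they are compatible. The stack of $y$ was created before $x$ was visited, and stacks only shrink, so it was non-empty at that time. An attempt was therefore made at $x$, which contradicts the regularity of $x$.

Now let $t\leq L\wedge\tau$, and let $n$ be the number of stalls before $S_t$ is output. The wall-clock time is $(n+1)D$. Consider the moment just after the last of these $n+1$ rounds of simulation, when $1+nN$ segments have been generated. Each of them is in one of three groups.
\begin{itemize}
\item[$\circ$] Some number $u$ are or have been current. All but the last have contributed a body to the output, so $u\leq1+t/B$.
\item[$\circ$] Some number $v$ have been discarded in attempts. There have been at most $u+v$ attempts, so $v\leq16\theta(u+v)+\ell$ by $E_4$. Thus $u+v\leq(u+\ell)/(1-16\theta)$.
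\item[$\circ$] The others are in stacks. By the two facts above, there are at most $N(M+10\theta n+\ell)$ of them.
\end{itemize}
Adding up and dividing by $N$, we obtain
\[
(1-10\theta)\,n\leq\frac{t/B+1+\ell}{N(1-16\theta)}+M+\ell.
\]
Since $(1-10\theta)(1-16\theta)\geq1-26\theta>1/2$, it follows that
\[
n+1\leq\frac{t}{(1-26\theta)NB}+5(M+\ell).
\]
We multiply by $D\leq(1+\theta)B$ and use $(1+\theta)/(1-26\theta)\leq1+54\theta\leq1+\alpha$. This gives the wall-clock time~\eqref{eq:wallclock}, and the bound on $\Delta$ follows from~\eqref{eq:parameters}.\qed

\section{Discussion of the underlying assumption}
\label{sec:assumption}

\subsection{Killed jump processes with a slow variable}

We first check that (\textbf{R}) holds in the regime of~\cite{B26}. Let $\cX$ be finite, and let $Q_t=\e^{t\mathcal L}$ be the semigroup of a killed jump process. Let $\Pi$ average functions over each fiber of $\xi$ with respect to some probability measure. Set $\Pi_1=I-\Pi$ and $A^X=\mathcal L\Pi-\Pi\mathcal L$. Norms are operator norms on $\ell^\infty(\cX)$.

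\begin{proposition}
Suppose that $\|\e^{t\Pi_1\mathcal L\Pi_1}\Pi_1\|\leq C_\zeta\e^{-\zeta t}$ for all $t\geq0$. Then, at lag time $s$, the variable $\xi$ is $\delta$-resolving with
\[
\delta=1-2C_\zeta\big(\e^{-\zeta s}+\|A^X\|/\zeta\big),
\]
provided that this number is positive.
\end{proposition}
\begin{proof}
As in~\cite{B26}, Duhamel's formula and the identity $\Pi_1\mathcal L\Pi=A^X\Pi$ give
\[
\Pi_1Q_s=\e^{s\Pi_1\mathcal L\Pi_1}\Pi_1+\int_0^s\e^{(s-t)\Pi_1\mathcal L\Pi_1}\Pi_1A^X\Pi Q_t\,\d t.
\]
Since $\|\Pi Q_t\|\leq1$, we get $\|\Pi_1Q_s\|\leq(1-\delta)/2$. If $\xi(x)=\xi(y)$ and $F\subset\cX$, then $|Q_s\1_F(x)-Q_s\1_F(y)|\leq2\|\Pi_1Q_s\|\leq1-\delta$. Sets containing $\partial$ are handled by taking complements.
\end{proof}

For instance, if $C_\zeta\|A^X\|/\zeta\leq1/8$, we may take $\delta=1/2$ at the lag time $\log(8C_\zeta)/\zeta$. In~\cite{B26} the ratio $\|A^X\|/\zeta$ sets the size of the coarse-graining error. Here it only has to be below a fixed constant, and any accuracy can then be reached.

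\subsection{Diffusions without scale separation}

Consider a variable $Z\in\mathbb T^m$ coupled to a bath $U\in\mathbb T^d$ through
\begin{equation}
\label{eq:sde}
\d Z_t=b(Z_t,U_t)\,\d t+\sqrt2\,\d W_t,\qquad
\d U_t=c(Z_t,U_t)\,\d t+a(Z_t,U_t)\,\d W'_t.
\end{equation}
Here $W,W'$ are independent Brownian motions and the coefficients are Lipschitz. The drift need not be a gradient, and $a$ may be degenerate.

\begin{proposition}
Suppose that $|b(z,u)-b(z',u')|\leq\Gamma|z-z'|+\kappa$ for all $z,z',u,u'$. Suppose also that there is $s>0$ with the following property: if $Z$ is replaced in the bath equation by any fixed continuous path, the laws of $U_s$ from any two initial points have overlap at least $1/2$.

Then, at lag time $2s$, any partition of $\mathbb T^m$ into cells of diameter at most $h=\sqrt s/(1+\Gamma s)$ defines a $\delta$-resolving variable, with $\delta=\e^{-2-2\kappa^2s}/16$.
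\end{proposition}
\begin{proof}
Let $|z-z'|\leq h$, and let $\mu,\mu'$ be the laws at time $2s$ of~\eqref{eq:sde} started from $(z,u)$ and $(z',u')$. Let $Z^\circ$ solve $\d Z^\circ_t=b(Z^\circ_t,u)\,\d t+\sqrt2\,\d W_t$ from $z$, with $u$ frozen. We define two auxiliary processes. The first consists of $Z^\circ$ and the bath which it drives from $u$. The second consists of $Z^\circ_t+(1-t/s)_+(z'-z)$ and the bath which it drives from $u'$. The two baths are driven by the same path on $[s,2s]$. Conditioning on this path, which is independent of the bath noise, we see that the laws $\lambda,\lambda'$ of the auxiliary processes at time $2s$ have overlap at least $1/2$.

Each auxiliary process solves~\eqref{eq:sde} up to a change in the drift of $Z$ of size at most $v=\kappa+\Gamma h+h/s=\kappa+s^{-1/2}$. By Girsanov's theorem, its density on $[0,2s]$ with respect to the true process has second moment at most $\e^{v^2s}\leq\e^{2+2\kappa^2s}$. By the Cauchy--Schwarz inequality, $\lambda(F)^2\leq\e^{2+2\kappa^2s}\mu(F)$ for every measurable $F$, and likewise for $\lambda',\mu'$.

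Since $\lambda(F)+\lambda'(F^c)\geq1/2$, one of these two terms is at least $1/4$. Hence $\mu(F)+\mu'(F^c)\geq\delta$. The infimum of the left-hand side over $F$ is the overlap of $\mu$ and $\mu'$.
\end{proof}

The conclusion persists if the process is killed when it is found outside a set $\cX$ at a sampling time, since sending $\cX^c$ to $\partial$ can only increase overlaps.

Scale separation corresponds to $\kappa^2s\ll1$, which is not required. The dimension $d$ enters only through $\kappa$, $\Gamma$ and $s$. Now add to $b$ a force $-\beta\nabla V(z)$, with $V$ smooth and $\beta$ large. This leaves $\delta$ unchanged and gives $M=O(\beta^m)$, while exit times and internal decorrelation times can both grow exponentially in $\beta$. With enough processors, a time horizon $\e^{O(\beta)}$ is then simulated in a wall-clock time polynomial in $\beta$, whatever the arrangement of the wells of $V$.

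\subsection{Indirect observation of the slow variables}

The slow variables need not be functions of the available observables. It is enough that they influence the expected values of these observables after one lag time. Describing a configuration by such expectations is the idea behind transition manifolds~\cite{BKKBDS18}.

\begin{corollary}
\label{cor:indirect}
Instead of \emph{(\textbf{R})}, suppose that we are given a measurable map $h:\bX\to[0,1]^m$, numbers $\gamma,\delta\in(0,1]$ and an integer $M$ such that
\begin{itemize}
\item[i)] if $x,y\in\cX$ and $\|Ph(x)-Ph(y)\|_\infty\leq\gamma$, then $P(x,\cdot)$ and $P(y,\cdot)$ have overlap at least $\delta$;
\item[ii)] the set $Ph(\cX)$ can be covered by $M-1$ sets of diameter at most $\gamma/4$.
\end{itemize}
Neither $Ph$ nor the covering need be known. Then a variant of the algorithm satisfies Theorem~\ref{thm:main} with error probability $2\varepsilon$, with $|\cO|=1$ in~\eqref{eq:parameters}, and with $\Delta$ multiplied by $O(\gamma^{-2}\log(mLRT/\varepsilon))$.
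\end{corollary}
\begin{proof}
Attach to each simulated $x\in\cX$ an estimate of $Ph(x)$, namely the mean of $h$ over $q$ independent samples of $P(x,\cdot)$. By Hoeffding's inequality, its error exceeds $\gamma/8$ with probability at most $2m\e^{-q\gamma^2/32}$. The algorithm will read at most $L(R+2)(T+1)$ estimates. Choose the smallest $q$ for which the product of these two numbers is at most $\varepsilon$. At the price of an error $\varepsilon$, we may then suppose that all estimates are drawn conditionally on having error at most $\gamma/8$. Configurations together with their estimates form a Markov chain, whose overlaps are at least those of $P$.

In~\eqref{eq:sigma}, count a collision when both replicas are at $\partial$, or when both are alive and their estimates are within $\gamma/2$. This relation is symmetric, relates $\partial$ only to itself, and implies an overlap at least $\delta$ by i). The proof of Theorem~\ref{thm:swap} uses nothing else.

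The covering in ii), which we may take to be a Borel partition, defines a $\delta$-resolving variable $\xi_*$. Every $\xi_*$-collision is a collision in the new sense. Hence Proposition~\ref{prop:classes} for the family $\{\xi_*\}$ implies the same statement for the new diagnostic. These two results are the only properties of the diagnostic used in the proof of Theorem~\ref{thm:main}.

Finally, estimates only have to be computed in heads, windows and signatures. A segment therefore costs at most $B+(q+1)(R+1)^2T$, and multiplying $B$ by $q+1$ restores the inequality in~\eqref{eq:D}.
\end{proof}

\subsection{Lower bounds}

Consider any algorithm in our cost model, and let $W_\partial$ be the wall-clock time at which the simulator first returns $\partial$. Suppose that $\bbE\tau\leq L/4$, so that $\bbP(\tau\leq L)\geq3/4$. An algorithm which outputs simulated configurations and satisfies Theorem~\ref{thm:main} i) with $\varepsilon\leq1/4$ must then encounter $\partial$ with probability at least $1/2$.

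\begin{proposition}
\label{prop:lower}
\leavevmode
\begin{itemize}
\item[i)] Let $M\geq2$ and $\delta\leq1/2$, and suppose that $m=\lfloor(2\delta)^{-1}\log(\delta L/(4M))\rfloor\geq1$. There is a chain with a $\delta$-resolving variable and $\bbE\tau\leq L/4$ on which every algorithm has $W_\partial\geq(M-1)m$, whatever the value of $N$.
\item[ii)] Let $M\geq3$, $L\geq4M$ and $N,w\geq1$. There is a family of chains on a common finite space, each having some $1$-resolving variable and $\bbE\tau=L/4$, with the following property. Every algorithm which is not told the variable satisfies, on some chain of the family,
\[
\bbP(W_\partial\leq w)\leq\tfrac18+Nw\,(4\e w/L)^{M-1}.
\]
\item[iii)] Let $t_0=\inf\{t\geq0:\|\eta_t-\nu\|_{\TV}<1/2\}$. Suppose that a procedure returns a time $t_{\rm corr}$ such that $\bbP(t_{\rm corr}<t_0)\leq p$ for every irreducible killed chain on two states. For every $w\geq1$, there is such a chain with $t_0=0$ on which the procedure returns a value $t_{\rm corr}\leq w$ within wall-clock time $w$ with probability at most $p+1/w$.
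\end{itemize}
\end{proposition}

By i), the overhead $\Delta$ must be at least of order $(M/\delta)\log(\delta L/M)$. By ii), the mere existence of a resolving variable is not enough. Without a list of candidates, even $N=L$ processors need a wall-clock time of at least $L^{1-2/M}/(4\e)$. Item iii) is the classical obstruction recalled in the introduction. It applies although the identity map is $1$-resolving. Under (\textbf{R}), splicing can therefore be certified in cases where quasi-stationarity cannot.

\section{Discussion and perspectives}
\label{sec:discussion}

The results have the following limitations.
\begin{itemize}
\item[$\circ$] \emph{Size of the overhead.} The error bound of Theorem~\ref{thm:swap} has no hidden constant. In contrast, the exponents and the constant in $\Delta$ are far too large for the values~\eqref{eq:parameters} of $T$, $B$ and $R$ to be used in practice. We have not tested smaller values numerically.
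\item[$\circ$] \emph{The remaining parameter.} The user supplies a lower bound $\delta$ on the overlap. It concerns a single lag time of the dynamics, and underestimating it only slows the algorithm down.
\item[$\circ$] \emph{Cost model.} We do not charge for communication, for storage or for the comparisons in step \textbf{B}. If $\cO$ is exponentially large, evaluating~\eqref{eq:sigma} is an optimization problem which may be hard.
\end{itemize}

Two questions seem natural for future work.
\begin{itemize}
\item[$\circ$] \emph{Optimal overhead.} Can a wall-clock time $O(L/N+(M/\delta)\log(L/\varepsilon))$ be achieved when the resolving variable is known?
\item[$\circ$] \emph{Extended systems.} For a material with many weakly interacting defects, $M$ grows exponentially with the number of defects. Treating this case would require a spatially local form of Theorem~\ref{thm:swap}.
\end{itemize}

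\appendix
\section{Proof of Proposition~\ref{prop:lower}}
\label{app:lower}

\paragraph{Proof of i).}
Take $\cX=\{1,\dots,M-1\}\times\{0,\dots,m-1\}$, $x_0=(1,0)$ and $\xi(z,i)=z$. From $(z,i)$, the chain moves to $(z,0)$ with probability $\delta$ and to $(z,i+1)$ otherwise. Here $(z,m)$ means $(z+1,0)$, and $(M,0)$ means $\partial$. The variable $\xi$ is $\delta$-resolving.

Leaving a fiber requires $m$ consecutive forward moves. The mean time this takes is $((1-\delta)^{-m}-1)/\delta\leq\e^{2\delta m}/\delta\leq L/(4M)$. Hence $\bbE\tau\leq L/4$. Every path from $x_0$ to $\partial$ has at least $(M-1)m$ steps, which must be simulated one after another.

\paragraph{Proof of ii).}
Let $r=M-1$ and $p=4r/L$. Let $\cX=\{1,\dots,n\}$, where $n$ is a large multiple of $r$. Choose $\xi:\cX\to\{1,\dots,r\}$ uniformly among the maps with fibers of equal size and $\xi(x_0)=1$. At each step, the value of $\xi$ increases by one with probability $p$ and is unchanged otherwise. The new configuration is uniform in the corresponding fiber, and fiber $r+1$ is $\{\partial\}$. Then $\xi$ is $1$-resolving and $\bbE\tau=r/p=L/4$.

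In wall-clock time $w$ the algorithm makes at most $Nw$ calls. The probability that some call returns a configuration of $\cX$ seen before is at most $r(Nw+1)^2/n$, which is below $1/8$ for large $n$. By symmetry, a call which returns neither $\partial$ nor a known configuration returns a uniform unseen one, whatever its fiber.

Until the first repetition or exit, the run can therefore be coupled with one in which the simulator always returns a uniform unseen configuration. In that run, the tree of calls is independent of the Bernoulli increments of $\xi$ along its edges. The tree has at most $Nw$ vertices besides its root, each at depth at most $w$. A given vertex has accumulated at least $r$ increments with probability at most $\binom wrp^r\leq(4\e w/L)^r$. A union bound proves the inequality on average over $\xi$, and hence for some $\xi$.

\paragraph{Proof of iii).}
On $\cX=\{1,2\}$, with $x_0=1$, consider the substochastic matrices
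\[
\begin{pmatrix}3/4-a&a\\1/2&1/2\end{pmatrix}
\qquad\text{and}\qquad
\begin{pmatrix}3/4-a&a\\a&1-a\end{pmatrix}.
\]
As $a\to0$, both converge to matrices with a simple leading eigenvalue. Their QSDs converge to the Dirac masses at $1$ and at $2$, respectively. For fixed $t$, the law $\eta_t$ converges in both cases to the Dirac mass at $1$. For small $a$, the first chain thus has $t_0=0$ and the second has $t_0>w$.

On the second chain, the procedure returns a value $t_{\rm corr}\leq w$ with probability at most $p$. Its runs on the two chains can be coupled to agree until state $2$ is first returned. This happens within wall-clock time $w$ with probability at most $aNw$, which is below $1/w$ for small $a$.\qed

\end{document}
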